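# Large Deviations of the Minimal Investment Risk and the Range of Validity of Replica Analysis for Non-Gaussian Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-variance model with a budget constraint, $N$ assets and $p\sim\alpha N$ scenarios, $\alpha>1$. The returns are independent rescaled copies of one centered variable of finite variance. Their variances lie in a compact subset of $(0,\infty)$ and have a limiting distribution. With no further moment assumption, we find the exact exponential rate of the upper tail of the minimal investment risk. The rate is Gaussian up to a threshold, possibly infinite. Beyond the threshold it is strictly smaller, and a single scenario carries a positive fraction of the risk. The lower tail has the Gaussian rate for every atomless law, and we also find its rate for laws with atoms when the variances are not all equal. For laws with a bounded density we compute the replica moment function $\psi(n)$ at every real $n$, with at most one exception. In that case the replica formula holds for all $n\ge0$, holds on a two-sided neighborhood of $0$ exactly for sub-Gaussian returns, and holds on its whole domain exactly when one explicit inequality is satisfied.

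## I. Introduction

An investor who minimizes risk over a finite table of returns obtains a value that depends on the table. For the mean-variance model of Markowitz [1] and related models, statistical mechanics has described the typical value when the numbers of assets and scenarios are comparable. Ciliberti and Mézard [2] applied replica analysis to this question. Shinzato [3] used the moments $E[Z^n]$ of the partition function to bound the probability of atypical values, assuming that a formula derived for integer $n$ persists for real $n$. In [4] he allowed non-identical variances and obtained a closed formula for $\psi(n)=\lim N^{-1}\log E[Z^n]$ that involves the return distribution only through its variances. He left its continuation to real $n$ as an open problem, and later checked such continuations in several solvable models [5]. Varga-Haszonits et al. [6] conjectured that convexity is what makes the continuation reliable.

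The typical risk can be obtained from random matrix theory [7], and for Gaussian returns the minimal risk has a chi-squared law [8]. The function $\psi$, however, is governed by exponentially rare return tables. The open problem therefore requires the large deviations of the minimal risk for non-Gaussian returns.

Fyodorov and Le Doussal [9] computed large deviations of a random quadratic optimum by replicas. Dembo and Zeitouni [10] confirmed their prediction in one region and corrected it in another. Bartolucci et al. [11] recently treated regression with Gaussian design by replicas. The closest rigorous non-Gaussian results concern the largest eigenvalue. Guionnet and Husson [12] and Husson and McKenna [13] proved universality for sharp sub-Gaussian entries. Augeri et al. [14] and Cook et al. [15] found non-universality and localization for other sub-Gaussian entries. In a different direction, Shao [16] showed that self-normalized scalar sums have exponential tails without moment assumptions.

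In this paper we determine both tails of the minimal risk under a second moment assumption and, for bounded densities, deduce the range of validity of the formula in [4]. From [12,15] we borrow the idea of comparing a restricted partition function with its expectation, after separating the large coordinates of an optimizer from the small ones. We apply it to the portfolio problem for the lower tail and to its dual for the upper tail. Both Boltzmann factors are bounded, which is why exponential moments are not needed.

## II. Materials and Methods

### A. Mean-variance model

Let $p/N\to\alpha>1$ and put $\kappa=\alpha-1$. The following assumptions hold throughout.

- The return of asset $i$ in scenario $\mu$ is $x_{i\mu}=\sqrt{s_i}\,\xi_{i\mu}$. The $\xi_{i\mu}$ are independent copies of a fixed variable $\xi$ with $E\xi=0$ and $E\xi^2=1$.
- The $s_i$ are deterministic and lie in a fixed interval $[s_-,s_+]\subset(0,\infty)$. Their empirical law converges, and $\langle\cdot\rangle$ denotes the average under the limit.

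The minimal investment risk per asset is
$$
\varepsilon=\frac1N\min_{\sum_iw_i=N}\mathcal H(w),\qquad \mathcal H(w)=\frac1{2N}\sum_{\mu=1}^p\Big(\sum_{i=1}^Nx_{i\mu}w_i\Big)^2. \tag{1}
$$
Put $c_N=N^{-1}\sum_i s_i^{-1}$, $U_i=(c_Ns_i)^{-1/2}$, $u=(U_i/\sqrt N)_i$ and $A=(\xi_{i\mu}/\sqrt N)\in\mathbb R^{N\times p}$. Then $|u|=1$. The substitution $v_i=w_i\sqrt{c_Ns_i/N}$ and least-squares duality give
$$
R:=2c_N\varepsilon=\min_{v\cdot u=1}|A^{\rm T}v|^2,\qquad \frac1R=\min\{|y|^2:Ay=u\}, \tag{2}
$$
with $\min\emptyset=\infty$. When $R>0$, the minimizers satisfy $y^*=A^{\rm T}v^*/R$. Thus $\Gamma=R\|y^*\|_\infty^2$ is the largest fraction of the minimal risk contributed by one scenario.

For Gaussian returns $NR$ is $\chi^2_{p-N+1}$, and $R$ has the rate function
$$
I_0(r)=\tfrac12\big(r-\kappa-\kappa\log(r/\kappa)\big). \tag{3}
$$
For general returns let $U=(\langle s^{-1}\rangle s)^{-1/2}$, so that $\langle U^2\rangle=1$ and $U\le U_+:=(\langle s^{-1}\rangle s_-)^{-1/2}$. For a real vector $b$ of any finite length write $S_b=\sum_jb_j\xi_j$, where the $\xi_j$ are independent copies of $\xi$. For $\tau>|b|^2$ define
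$$
L_b(\lambda)=\big\langle\log E\,e^{-\lambda(U-S_b)^2/2}\big\rangle,\qquad
F(b,\tau)=\sup_{0\le\lambda<1/(\tau-|b|^2)}\Big\{\frac\kappa2\log\big(1-\lambda(\tau-|b|^2)\big)-L_b(\lambda)\Big\}, \tag{4}
$$
and set
$$
I(r)=I_0(r)\quad(0\le r\le\kappa),\qquad I(r)=\inf_{|b|^2<1/r}F(b,1/r)\quad(r>\kappa). \tag{5}
$$
Finally, let $\rho=\max\{P(\xi_1=0),P(\xi_1=\xi_2)\}<1$ and $\Lambda(a)=\log Ee^{a\xi}\in[0,\infty]$.

**Theorem 1.**

(a) For $r>\kappa$, $\ \lim N^{-1}\log P(R\ge r)=-I(r)$.

(b) Suppose that $\xi$ has no atoms, or that for all large $N$ the $s_i$ are not all equal. Then for $0<r<\kappa$,
$$
\lim N^{-1}\log P(R\le r)=-\min\{I_0(r),\ \alpha\log(1/\rho)\}.
$$

(c) If $\xi$ has no atoms, $R$ satisfies the large deviation principle with speed $N$ and good rate function $I$.

**Theorem 2.** There is $r_c\in(\kappa,\infty]$ with the following properties.

(a) $I(r)=I_0(r)$ for $r\le r_c$, and $I(r)<I_0(r)$ for $r>r_c$. For every law of $\xi$,
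$$
r_c\ge\kappa+\min\{\kappa/2,\ 2s_-\langle s^{-1}\rangle\}.
$$

(b) $r_c=\infty$ if and only if
$$
\langle\Lambda(aU)\rangle\le a^2/2\quad\text{for all }a\in\mathbb R. \tag{6}
$$

(c) Condition on $R\ge r$. If $\kappa<r<r_c$, then $\Gamma\to0$ in probability. If $r>r_c$, then $\Gamma$ exceeds a positive constant with probability tending to one.

### B. Boltzmann distribution

At inverse temperature $\beta>0$, with the budget imposed by a Dirac function, define
$$
Z=(2\pi)^{-N/2}\int\delta_{\rm D}\Big(\sum_iw_i-N\Big)e^{-\beta\mathcal H(w)}dw,\qquad \psi(n)=\lim_{N\to\infty}\frac1N\log E[Z^n]. \tag{7}
$$
Put
$$
\ell=\alpha\log\alpha-\kappa\log\kappa-1,\qquad \psi_0=-\tfrac12\big(\ell+\log\beta+\langle\log s\rangle\big),\qquad \theta=\frac{n\beta}{\langle s^{-1}\rangle}.
$$
The replica formula of [4], whose natural domain is $\theta>-1$, reads
$$
\psi(n)=n\psi_0-\frac\kappa2\log(1+\theta). \tag{8}
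$$
Some regularity of $\xi$ is needed here, since atoms make $Z$ infinite with positive probability. Let $\gamma=\liminf_{r\to\infty}I(r)/r\in[0,1/2]$.

**Theorem 3.** Suppose that $\xi$ has a bounded density. For every real $n$, except possibly when $\theta=-2\gamma<0$, the limit (7) exists in $(-\infty,\infty]$ and
$$
\psi(n)=n\psi_0+\Phi(\theta),\qquad \Phi(\theta)=\sup_{r>0}\{-\theta r/2-I(r)\}. \tag{9}
$$
In particular:

(a) Formula (8) holds for every real $n\ge0$.

(b) If $\xi$ is sub-Gaussian, (8) holds on a neighborhood of $0$. Otherwise $\psi(n)=\infty$ for every $n<0$.

(c) Formula (8) holds for all $\theta>-1$ if and only if (6) holds.

### C. Tools

An event is *negligible* if, for every $C$, its probability is at most $e^{-CN}$ for large $N$. A vector $z$ is *flat* if $\|z\|_\infty\le N^{-1/4}$. Auxiliary parameters are always fixed before $N\to\infty$. We use three standard facts.

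First, a centered ball of radius $\sigma$ in a subspace of dimension $d\asymp N$ has volume $(2\pi e\sigma^2/d)^{d/2}e^{o(N)}$. All but a vanishing fraction of it consists of flat vectors of norm $\sigma-o(1)$.

Second, consider a centered Gaussian vector in dimension $O(N)$ with covariance at most $C/N$. With probability tending to one it is flat, has bounded norm, and has inner product at most $N^{-1/4}$ in absolute value with a given bounded vector.

Third, by Lindeberg's theorem, the bounded-Lipschitz distance between the law of $S_z$ and $\mathcal N(0,|z|^2)$ tends to zero as $\|z\|_\infty\to0$, uniformly for bounded $|z|$. We combine this with the following identity for a standard normal $g$:
$$
Ee^{-\theta(x+\sigma g)^2/2}=(1+\theta\sigma^2)^{-1/2}\exp\Big(-\frac{\theta x^2}{2(1+\theta\sigma^2)}\Big). \tag{10}
$$
Until Sec. II G, $\theta$ denotes a free positive parameter. The next two lemmas are proved in the Appendix.

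**Lemma 1.** Given $\omega>0$, for every sufficiently small $\delta>0$ there is a sequence $m_N=o(N)$ such that the following hold outside a negligible event.

(i) $\det(\delta+AA^{\rm T})\ge e^{N(\ell-\omega)}$.

(ii) Replacing at most $m_N$ suitable rows of $A$ by zeros gives a matrix $A'$ with $\det(\delta+A'A'^{\rm T})\le e^{N(\ell+\omega)}$. The same is true with columns in place of rows.

There are $e^{o(N)}$ possible deleted sets. In upper bounds we take a union over them, and so treat the deleted set as deterministic.

Let $G(k,c)$ be the event that every unit vector $a\in\mathbb R^N$ with at most $k$ nonzero entries satisfies $|\sum_ia_i\xi_{i\mu}|>c$ for at least $cp$ indices $\mu$.

**Lemma 2.** For every $\rho'>\rho$ there is $c>0$ with the following property. For every $k$ and all large $N$, the probability that this requirement fails for some $a$ supported on a given set of $k$ rows is at most $(\rho')^p$. Hence $P(G(k,c)^{\mathsf c})\le N^k(\rho')^p$.

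### D. The rate function

Write $I_+(x)=I_0(\max\{x,\kappa\})$. For $t>0$ and $m\ge0$, calculus gives
$$
\sup_{0\le\lambda<1/t}\Big\{\frac\kappa2\log(1-\lambda t)+\frac{\lambda m}2\Big\}=I_+(m/t). \tag{11}
$$
In particular $F(0,\tau)=I_+(1/\tau)$, so $0\le I\le I_0$. Jensen's inequality gives $0\le-L_b(\lambda)\le\lambda(1+|b|^2)/2$.

**An entropy representation.** Let $b\in\mathbb R^k$ and $t=\tau-|b|^2>0$. For a family of laws $Q_U$ of $(\xi_1,\dots,\xi_k)$, let $K$ be the $\langle\cdot\rangle$-average of their relative entropies with respect to the original law, and let $m=\langle E_{Q_U}(U-S_b)^2\rangle$. The Gibbs variational inequality and (11) give
$$
-L_b(\lambda)\le K+\lambda m/2,\qquad F(b,\tau)\le K+I_+(m/t). \tag{12}
$$
Suppose $\tau<1/\kappa$. The concave function maximized in (4) has derivative $(1+|b|^2-\kappa t)/2>0$ at zero, so it has an interior maximizer $\lambda$. The *optimal tilt* is the law $Q_U$ with density proportional to $e^{-\lambda(U-S_b)^2/2}$. For this tilt $K=-L_b(\lambda)-\lambda m/2$, and stationarity gives
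$$
r':=\frac mt=\frac{\kappa}{1-\lambda t}>\kappa,\qquad F(b,\tau)=K+I_0(r'). \tag{13}
$$

**Proof of Theorem 2(a).** Let $r>\kappa$, $\tau=1/r$ and $h>0$. Take $b$ with its optimal tilt. Keep the tilt and replace $b$ by $(1-d)b$, where $d=h/(r+h)$. At level $r+h$ the new value of $t$ is $\tilde t=d^2/h+(1-d)^2t$. By the Minkowski and Cauchy–Schwarz inequalities, the new value of $m$ is at most
$$
\big(d+(1-d)\sqrt m\big)^2\le(h+r')\tilde t.
$$
Hence (12) gives
$$
I(r+h)\le K+I_0(r'+h). \tag{14}
$$
In (5) we may restrict to $b$ with $F(b,1/r)\le I_0(r)$, and for these $r'\le r$. Convexity of $I_0$ then yields
$$
I(r+h)-I(r)\le I_0(r+h)-I_0(r).
$$
By its definition $I$ is nondecreasing on $[\kappa,\infty)$. It follows that $I$ is continuous there and that $I_0-I$ is nondecreasing. Define $r_c=\sup\{r:I(r)=I_0(r)\}$.

If $0\le\lambda U_+^2\le2$, then $\lambda US_b-\lambda S_b^2/2\le\min\{\lambda US_b,1\}$. Since $e^{\min\{x,1\}}\le1+x+x^2$, we obtain
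$$
L_b(\lambda)\le-\lambda/2+\lambda^2|b|^2. \tag{15}
$$
Take $\lambda=r-\kappa\le\min\{\kappa/2,2/U_+^2\}$ in (4). Using $r|b|^2<1$ and $\log(1+x)\ge x/(1+x)$,
$$
F(b,1/r)\ge I_0(r)+\frac\kappa2\log\Big(1+\frac{\lambda r|b|^2}\kappa\Big)-\lambda^2|b|^2\ge I_0(r)+\lambda|b|^2\Big(\frac\kappa2-\lambda\Big).
$$
This proves the bound on $r_c$. ∎

**Strict growth.** Let $r_1>r_2>\kappa$, $\tau_j=1/r_j$ and $|b|^2<\tau_1$. The maximizer $\lambda$ for $F(b,\tau_2)$ satisfies $\lambda\ge2I(r_2)/(1+\tau_2)>0$. Using this $\lambda$ at $\tau_1$ gives
$$
F(b,\tau_1)\ge F(b,\tau_2)+\frac\kappa2\log\big(1+\lambda(\tau_2-\tau_1)\big).
$$
So $I$ is strictly increasing on $[\kappa,\infty)$. Also $I(r)\to\infty$, because for each fixed $\lambda$ we have $-L_b(\lambda)\to\lambda/2$ uniformly as $|b|\to0$.

**A bound on the slope.** Take nonzero numbers $a_1,\dots,a_J$ and weights $\pi_0>0$, $\pi_1,\dots,\pi_J\ge0$ with sum one. Let $Q_{j,U}$ be laws on $\mathbb R$ with uniformly bounded second moments, means $\mu_j(U)$ and relative entropies $H_j(U)$. Apply (12) to a vector $b$ having $\lfloor\pi_jr/a_j^2\rfloor$ entries equal to $a_j/r$ for each $j\ge1$, with the corresponding product law. Then $t=(\pi_0+o(1))/r$, and $S_b$ has variance $O(1/r)$. Since $I_+(x)\le x/2$, letting $r\to\infty$ gives
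$$
\gamma\le\sum_{j=1}^J\frac{\pi_j\langle H_j\rangle}{a_j^2}+\frac1{2\pi_0}\Big\langle\Big(U-\sum_{j=1}^J\frac{\pi_j\mu_j}{a_j}\Big)^2\Big\rangle. \tag{16}
$$

**Proof of Theorem 2(b).** Assume (6). For $r>\kappa$ and $|b|^2<1/r$, put $\lambda_0=r-\kappa$ and $\lambda=\lambda_0/(1-\lambda_0|b|^2)$. Apply
$$
-\lambda x^2/2\le-\lambda_0Ux+\lambda_0^2U^2/(2\lambda)
$$
with $x=U-S_b$. This gives
$$
L_b(\lambda)\le-\lambda_0+\sum_j\langle\Lambda(\lambda_0b_jU)\rangle+\frac{\lambda_0^2}{2\lambda}\le-\frac{\lambda_0}2.
$$
Moreover $1-\lambda(1/r-|b|^2)\ge\kappa/r$. Therefore $F(b,1/r)\ge I_0(r)$.

Conversely, suppose $\langle\Lambda(aU)\rangle>a^2/2$ for some $a$. For large $M$ the same inequality holds with $\Lambda_M(x)=\log E[e^{x\xi}1_{|\xi|\le M}]$. Use (16) with $J=1$, $a_1=a$ and density proportional to $e^{aU\xi}1_{|\xi|\le M}$. Then $H_1=aU\mu_1-\Lambda_M(aU)$, and for small $\pi_1$,
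$$
\gamma\le\frac12-\pi_1\Big(\frac{\langle\Lambda_M(aU)\rangle}{a^2}-\frac12\Big)+O(\pi_1^2)<\frac12.
$$
Since $I_0(r)/r\to1/2$, we get $r_c<\infty$. ∎

### E. The lower tail

Write $\sigma_{\min}=\min_{|v|=1}|A^{\rm T}v|$.

**Proposition 1.**

(i) For $M\ge1$ and $0<r<\kappa$, the probability that some $v$ satisfies $v\cdot u=1$, $|v|\le M$ and $|A^{\rm T}v|^2\le r$ is at most $e^{-NI_0(r)+o(N)}$.

(ii) For all $c,C>0$ there are $k$ and $t_0>0$ such that $P(\sigma_{\min}\le t_0,\ G(k,c))\le e^{-CN}$ for large $N$.

*Proof.* Fix $\theta>0$ and $\omega\in(0,1)$. Take $\delta$ and $A'$ from Lemma 1, deleting columns. Suppose that $1\le|v_0|\le M$ and $|A^{\rm T}v_0|^2\le r$. In case (i), suppose also that $v_0\cdot u=1$.

For a suitable $M'=M'(\theta,\delta)$, a centered Gaussian vector with covariance $[\theta N(\delta+A'A'^{\rm T})]^{-1}$ lies with probability at least $1/2$ in
$$
\{z:\ |z|\le M',\ |z\cdot u|\le N^{-1/4},\ |z\cdot v_0|\le N^{-1/4}\}.
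$$
For such $z$, the vector $v_0+z$ lies in $D=\{v:1/2\le|v|\le M+M'\}$. In case (i) we add the condition $v\cdot u\ge1-N^{-1/4}$ to the definition of $D$. The set of these $z$ is symmetric, so the cross term in $|A'^{\rm T}(v_0+z)|^2$ contributes a hyperbolic cosine, which is at least one. Thus
$$
W:=\int_De^{-\theta N|A'^{\rm T}v|^2/2}dv\ge\frac12\Big(\frac{2\pi}{\theta N}\Big)^{N/2}e^{-N(\theta r+\ell+\omega)/2}. \tag{17}
$$

We next bound $EW$. Write $v=a+v'$, where $a$ contains the entries of absolute value greater than $\eta$. There are at most $k=\lceil(M+M')^2/\eta^2\rceil$ of them. Put $\sigma=|v'|$ and condition on the rows in the support of $a$. For small $\eta$, Lindeberg's theorem and (10) bound the conditional expectation of the integrand by
$$
\prod_{\mu\text{ retained}}(1+\theta\sigma^2)^{-1/2}\Big[\exp\Big(-\frac{\theta(\sum_ia_i\xi_{i\mu})^2}{2(1+\theta\sigma^2)}\Big)+\omega\Big]. \tag{18}
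$$
Summing over supports and integrating over $a$ costs only a polynomial factor.

In case (i), bound each bracket by $1+\omega$. Since $a\cdot u=O(N^{-1/2})$, the component of $v'$ along the restriction of $u$ to the remaining coordinates is at least $1-o(1)$. Let $x/\theta$ be the squared length of the orthogonal component. Define
$$
h_\theta(x)=\frac12\log x-\frac\alpha2\log(1+\theta+x)+\frac{1+\ell}2,\qquad \max_{x>0}h_\theta(x)=-\frac\kappa2\log(1+\theta), \tag{19}
$$
the maximum being attained at $x=(1+\theta)/\kappa$. Polar coordinates, (17) and Markov's inequality bound the probability by
$$
\exp N\big[\theta r/2+\max h_\theta+O(\omega)+o(1)\big].
$$
Taking $1+\theta=\kappa/r$ and letting $\omega\to0$ proves (i).

In case (ii), take $M=1$, $r=t_0^2=1/\theta$ and $x=\theta\sigma^2$. Apply Markov's inequality to $W1_{G(k,c)}$. Apart from the brackets in (18), the exponent is now $1/2+h_0(x)+O(\omega)$. Since $h_0(x)\to-\infty$ as $x\to\infty$, there is $x_0=x_0(C,\alpha)$ such that the range $x>x_0$ contributes at most $e^{-(C+1)N}$.

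If $x\le x_0$ and $\theta\ge16x_0$, then $|a|\ge1/4$. The requirement that $G(k,c)$ places on $a/|a|$ depends only on the conditioned rows. It makes at least $cp-m_N$ brackets smaller than
$$
e^{-\theta c^2/(32(1+x_0))}+\omega,
$$
which is at most $2\omega$ for large $\theta$. This range therefore has exponent at most $O(1)+c\alpha\log(2\omega)$, where the $O(1)$ term depends only on $\alpha$. Choose $\omega$ small, then $\theta$ large, and finally $\eta$ small. ∎

**Proof of Theorem 1(b).** If $R\le r$, either a minimizer has norm at most $M$, or $\sigma_{\min}\le\sqrt r/M$. Proposition 1 and Lemma 2 give the upper bound.

For the lower bound, note that $R=0$ if a row of $A$ vanishes, or if two rows $i,j$ with $s_i\ne s_j$ coincide. Hence $P(R=0)\ge\rho^p$.

It remains to obtain the rate $I_0$. Let $R_\delta=\min_{v\cdot u=1}\{|A^{\rm T}v|^2+\delta|v|^2\}\ge R$. Gaussian integration gives
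$$
\int_{v\cdot u=1}e^{-\theta N(|A^{\rm T}v|^2+\delta|v|^2)/2}dv=\Big(\frac{2\pi}{\theta N}\Big)^{\frac{N-1}2}\Big(\frac{R_\delta}{\det(\delta+AA^{\rm T})}\Big)^{1/2}e^{-\theta NR_\delta/2}.
$$
Restrict the integral to $v=u+z$, where $z\perp u$ is flat and $\theta|z|^2\le(1+\theta)/\kappa$. Taking expectations and using (10) and (19), we get
$$
E\Big[\Big(\frac{R_\delta}{\det(\delta+AA^{\rm T})}\Big)^{1/2}e^{-\theta NR_\delta/2}\Big]\ge\exp N\Big[-\frac\ell2-\frac\kappa2\log(1+\theta)-O(\delta)-o(1)\Big]. \tag{20}
$$
This holds locally uniformly in $\theta>0$. It also holds for $\delta=0$ if $AA^{\rm T}$ is almost surely invertible.

For $\delta>0$ the variable inside the expectation is at most $e^{O(N)}$, so a negligible event can be discarded. Lemma 1(i) gives
$$
E\big[R_\delta^{1/2}e^{-\theta NR_\delta/2}\big]\ge\exp N\big[-\tfrac\kappa2\log(1+\theta)-O(\delta+\omega)\big].
$$
On the other hand, Proposition 1(i) gives $P(R_\delta\le x)\le e^{-NI_0(x)+o(N)}$ for $0<x<\kappa$. The function $\theta x/2+I_0(\min\{x,\kappa\})$ has its unique minimum, equal to $\frac\kappa2\log(1+\theta)$, at $x_\theta=\kappa/(1+\theta)$.

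Fix $\zeta>0$. Split the range $|R_\delta-x_\theta|>\zeta$ into finitely many short intervals and a half-line. Its contribution to the last expectation has exponent below $-\frac\kappa2\log(1+\theta)$, by a gap independent of $\delta$ and $\omega$. For small $\delta$ and $\omega$, the range $|R_\delta-x_\theta|\le\zeta$ must therefore dominate, and
$$
P(R\le x_\theta+\zeta)\ge\exp\big(-N[I_0(x_\theta)+\theta\zeta/2+O(\delta+\omega)]\big).
$$
Choose $x_\theta<r$, let the errors tend to zero, and then let $x_\theta\uparrow r$. ∎

### F. The upper tail

We now use the dual problem in (2). The next proposition uses only that $|u|=1$ and that the numbers $\sqrt Nu_i$ are bounded with convergent empirical law.

**Proposition 2.** Fix $\tau>0$ and $\omega\in(0,1)$, and let $\eta>0$ be sufficiently small. For $b\in\mathbb R^p$ with $|b|^2\le\tau$ and at most $\tau/\eta^2$ nonzero entries, let $\mathcal E_b$ be the event that some $y'\in\mathbb R^p$ satisfies
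$$
|b|^2+|y'|^2\le\tau,\qquad \|y'\|_\infty\le\eta,\qquad |y'_\mu|\le1/N\ \text{ on }\operatorname{supp}b,\qquad |u-A(b+y')|\le\eta.
$$
Then, for large $N$ and uniformly in $b$,
$$
P(\mathcal E_b)\le e^{-N[F(b,\tau+\omega)-4\omega]}.
$$

*Proof.* Put $t=\tau-|b|^2$ and $\lambda=1/(\chi+t+\omega)$ for $\chi>0$. Then
$$
F(b,\tau+\omega)=\sup_{\chi>0}\Big\{\frac\kappa2\log(\chi\lambda)-L_b(\lambda)\Big\}.
$$
Recall that $0\le-L_b(\lambda)\le\lambda(1+\tau)/2$. We can therefore fix a $\chi$ attaining this supremum up to $\omega$, within a compact subset of $(0,\infty)$ that does not depend on $b$ or $\eta$. Also $F(b,\tau+\omega)\le(1+\tau)/(2\omega)$, so negligible events may be ignored.

Take $\delta\le\omega/4$ and $A'$ from Lemma 1, now deleting rows. Let $u'$ be $u$ with the same coordinates set to zero. Define
$$
W=\int_D\exp\Big(-\frac{N|u'-A'(b+z)|^2}{2\delta^2}\Big)dz,
$$
where $D$ consists of the $z\in\mathbb R^p$ with $|z|^2\le\chi+t+3\delta$, $\|z\|_\infty\le2\eta$, and $|z_\mu|\le2N^{-1/4}$ on $\operatorname{supp}b$.

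*Lower bound for $W$ on $\mathcal E_b$.* Let $V$ be an $N$-dimensional subspace containing the rows of $A'$. Let $z=z_0+z_1$ be centered Gaussian, with inverse covariance $N\kappa/\chi$ for $z_0\in V^\perp$ and $N(\delta+A'^{\rm T}A')/\delta^2$ for the independent part $z_1\in V$. With probability tending to one, uniformly in $A'$ and $y'$, the vector $z$ is flat and
$$
|z_0|^2=\chi+o(1),\qquad|z_1|^2\le2\delta,\qquad|A'z|^2\le2\delta^2,\qquad z\cdot y'=o(1).
$$
For such $z$ we have $y'+z\in D$. For small $\eta$ we also have $|u'-A'(b+y'+z)|^2\le|A'z|^2+\omega\delta^2$. The normalizing constant of the Gaussian density is
$$
(2\pi/N)^{p/2}(\chi/\kappa)^{(p-N)/2}\,\delta^N\det(\delta+A'A'^{\rm T})^{-1/2}.
$$
Comparing the integrand with this density gives
$$
W\ge\Big(\frac{2\pi}N\Big)^{p/2}\delta^N\exp N\Big[\frac\kappa2\log\frac{e\chi}\kappa-\frac\ell2-\omega-o(1)\Big]. \tag{21}
$$

*Upper bound for $EW$.* Fix $z\in D$ and put $\lambda_z=1/(|z|^2+\delta^2)\ge\lambda$. The part of $z$ on $\operatorname{supp}b$ has norm $o(1)$, and the remaining part involves variables independent of $S_b$. By Lindeberg's theorem and (10), a retained row $i$ contributes the factor
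$$
\delta\sqrt{\lambda_z}\;Ee^{-\lambda_z(U_i-S_b)^2/2},
$$
up to an additive error that tends to zero as $N\to\infty$ and then $\eta\to0$.

By Jensen's inequality, this factor is bounded below by a positive constant independent of $\eta$. The error can thus be absorbed into a factor $e^\omega$ per row, and restoring the deleted rows costs $e^{o(N)}$. The functions $U\mapsto\log Ee^{-\lambda(U-S_b)^2/2}$ are uniformly bounded and Lipschitz on bounded sets, so their empirical averages approach $L_b(\lambda)$ uniformly. Since $\sqrt{\lambda_z}\le1/|z|$,
$$
\begin{aligned}
EW&\le\delta^Ne^{N[L_b(\lambda)+\omega+o(1)]}\int_{|z|^2\le1/\lambda}|z|^{-N}dz\\
&=\Big(\frac{2\pi}N\Big)^{p/2}\delta^N\exp N\Big[L_b(\lambda)+\frac\alpha2\log\frac e\alpha-\frac\kappa2\log\lambda+\omega+o(1)\Big].
\end{aligned} \tag{22}
$$
In the ratio of (22) to (21), the constants cancel by the definition of $\ell$. The remaining exponent is $L_b(\lambda)-\frac\kappa2\log(\chi\lambda)+2\omega+o(1)$. Markov's inequality completes the proof. ∎

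For the matching lower bound we first show that the Gaussian cost is always attainable. Let $T(z)=\min\{|y|^2:Ay=z\}$.

**Proposition 3.** Let $z=z^{(N)}$ be deterministic unit vectors with $N\sum_iz_i^4$ bounded. For $r>\kappa$,
$$
P(T(z)\le1/r)\ge e^{-NI_0(r)-o(N)}.
$$

*Proof.* Take $c$ from Lemma 2 with $\rho'<1$. Take $k$ and $t_0$ from Proposition 1(ii) with $C=I_0(r)+1$, and write $G=G(k,c)$.

When $\sigma_{\min}>t_0$, the function $\sqrt T$ is a norm bounded by $|\cdot|/t_0$. Truncating the entries of $\sqrt Nz$ at a large constant and renormalizing changes $z$ by an arbitrarily small amount. By passing to subsequences and using the continuity of $I_0$, it is therefore enough to prove
$$
P\big(T(z)\le1/r+2\zeta,\ \sigma_{\min}>t_0\big)\ge e^{-N[I_0(r)+O(\zeta)]} \tag{23}
$$
for small $\zeta>0$, when the $\sqrt Nz_i$ are bounded with convergent empirical law. The constant in $O(\zeta)$ will depend only on $r$ and $\alpha$.

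Put $\lambda=r-\kappa$ and $\theta=\lambda r$. Let $D$ be the convex set of flat vectors in $\mathbb R^p$, and set
$$
q(y)=|y|^2+|z-Ay|^2/\delta,\qquad T_\delta=\min_Dq,\qquad Y=\int_De^{-\theta Nq(y)/2}dy.
$$
If $y_0$ is the minimizer, then $q(y)\ge T_\delta+|y-y_0|^2+|A(y-y_0)|^2/\delta$ on $D$. Hence
$$
Y\le e^{-\theta NT_\delta/2}\Big(\frac{2\pi}{\theta N}\Big)^{p/2}\delta^{N/2}\det(\delta+AA^{\rm T})^{-1/2}.
$$

Now restrict $Y$ to flat $y$ with $|y|^2=1/\lambda-o(1)$. By Lindeberg's theorem and (10), the expectation of the factor from row $i$ is at least
$$
(1-o(1))\Big(\frac\delta{\delta+r}\Big)^{1/2}e^{-\lambda Nz_i^2/2}.
$$
For fixed $y$, reweight the law of $A$ by the integrand. The rows remain independent, and each has a density, relative to its original law, bounded uniformly in $N$. By Lemma 2, the reweighted probability of $G^{\mathsf c}$ is $O(N^k(\rho')^p)=o(1)$. Consequently
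$$
E[Y1_G]\ge\Big(\frac{2\pi e}{p\lambda}\Big)^{p/2}\Big(\frac\delta{\delta+r}\Big)^{N/2}e^{-N(r+\lambda)/2-o(N)}.
$$
Combining the two bounds with Lemma 1(i), and discarding its negligible event as before, gives
$$
E\big[e^{-\theta NT_\delta/2}1_G\big]\ge e^{-N[I_0(r)+\lambda/2+O(\delta+\omega)]}. \tag{24}
$$

Apply Proposition 2 with $b=0$ and with $z$ in place of $u$. For $\tau$ in any fixed finite grid and sufficiently small $\delta$, it gives
$$
P(T_\delta\le\tau)\le e^{-N[I_+(1/(\tau+\omega))-4\omega]}.
$$
The function $\theta\tau/2+I_+(1/\tau)$ has its unique minimum, equal to $I_0(r)+\lambda/2$, at $\tau=1/r$. Choose a fine grid, then $\omega$ small, then $\delta$ small. As in Sec. II E, the range $|T_\delta-1/r|\le\zeta$ dominates (24), and so
$$
P(T_\delta\le1/r+\zeta,\ G)\ge e^{-N[I_0(r)+O(\zeta)]}.
$$
The part of this event on which $\sigma_{\min}\le t_0$ has probability at most $e^{-N[I_0(r)+1]}$. On the rest,
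$$
\sqrt{T(z)}\le|y_0|+|z-Ay_0|/t_0\le(1+\sqrt\delta/t_0)\sqrt{T_\delta}.
$$
For small $\delta$ this proves (23). ∎

**Proof of Theorem 1(a) and (c).** Let $\tau=1/r$. On the event $R\ge r$, form $b$ by keeping the entries of $y^*$ that exceed $\eta$ in absolute value and rounding them toward zero to multiples of $1/N$. Then $\mathcal E_b$ holds with $y'=y^*-b$. Only polynomially many $b$ can occur, so Proposition 2 gives, for small $\omega$,
$$
\limsup N^{-1}\log P(R\ge r)\le-I\big(1/(\tau+\omega)\big)+4\omega.
$$
The upper bound follows from the continuity of $I$.

For the lower bound, fix $b\in\mathbb R^k$ with $|b|^2<\tau$, and take its optimal tilt with the quantities $K,m,t,r'$ of (13). Draw the first $k$ entries of row $i$ from $Q_{U_i}$, independently over $i$. The residuals $B_i=U_i-\sum_{j\le k}b_j\xi_{ij}$ then have uniformly bounded moments of every order. With probability at least $1/2$,
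$$
N^{-1}\sum_iB_i^2=m+o(1),\qquad N^{-1}\sum_iB_i^4=O(1),
$$
and the log-likelihood ratio is $NK+o(N)$. Under the original law this event therefore has probability at least $e^{-NK-o(N)}$.

Condition on such values of the first $k$ columns. Apply Proposition 3 to the other $p-k$ columns, with $z=B/|B|$ and any $r''>r'$. Its bound is uniform over these $z$, since it holds along every sequence of them. With conditional probability at least $e^{-NI_0(r'')-o(N)}$, the remaining columns map some $y'$ to $B/\sqrt N$, with
$$
|y'|^2\le(m+o(1))/r''<t.
$$
Then $y=(b,y')$ satisfies $Ay=u$ and $|y|^2\le\tau$, so $R\ge r$. Let $r''\downarrow r'$. By (13) the total cost is $F(b,\tau)$, and taking the infimum over $b$ proves (a).

Part (c) follows from (a) and (b). Indeed, $I$ is continuous on $(0,\infty)$, is strictly monotone on each side of $\kappa$, and tends to infinity at $0$ and at $\infty$. ∎

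**Proof of Theorem 2(c).** Let $r>r_c$. If $\|y^*\|_\infty\le\eta$, the preceding construction gives $b=0$. For small $\omega$, Proposition 2 shows that this has probability $o(P(R\ge r))$, since $I_0(r)>I(r)$. Thus $\Gamma\ge r\eta^2$ with conditional probability tending to one.

Now let $\kappa<r<r_c$. By strict growth of $I$, we have $R\le2r$ with conditional probability tending to one. Then, for fixed $\zeta>0$ and small $\eta$, the event $\Gamma\ge\zeta$ forces $|b|^2\ge\zeta/(3r)$. By Proposition 2 it suffices to prove that
$$
r_j\uparrow r\quad\text{and}\quad\limsup_jF(b^{(j)},1/r_j)\le I_0(r)\quad\text{imply}\quad|b^{(j)}|\to0.
$$
Let $K_j,m_j,r_j'$ be given by (13). Then $\limsup r_j'\le r$. For $0<h<r_c-r$, inequality (14) gives
$$
I_0(r+h)-I_0(r)\le I_0(r_j'+h)-I_0(r_j')+o(1).
$$
Strict convexity of $I_0$ now implies $r_j'\to r$. Hence $K_j\to0$ and $m_j=1-r|b^{(j)}|^2+o(1)$. For a small fixed $\lambda>0$, (12) and (15) give
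$$
K_j\ge\lambda(r/2-\lambda)|b^{(j)}|^2-o(1),
$$
which proves the claim. ∎

### G. Replica moments

We need two further lemmas, also proved in the Appendix.

**Lemma 3.** We have $\gamma>0$ if and only if $\xi$ is sub-Gaussian. If $0<\theta'<2\gamma$, then $Ee^{\theta'NR/2}\le e^{O(N)}$.

**Lemma 4.** If $\xi$ has a bounded density, then $E\det(AA^{\rm T})^q=e^{N(q\ell+o(1))}$ for every $q\le0$. If $\xi$ is also sub-Gaussian, this holds for every real $q$. Both statements remain true after removing one row.

**Proof of Theorem 3.** Put $\Delta=e^{-N\ell}\det(AA^{\rm T})/R$ and $\theta_N=n\beta/c_N\to\theta$. Gaussian integration in (7) gives
$$
Z^n=e^{N(n\psi_0+o(1))}\,\Delta^{-n/2}e^{-\theta_NNR/2},
$$
with a deterministic $o(1)$. Theorem 1(c), Lemma 3 and Varadhan's lemma [17, Theorem 4.3.1] show that
$$
N^{-1}\log Ee^{-\theta NR/2}\to\Phi(\theta)\qquad(\theta>-2\gamma).
$$
On this interval $\Phi$ is finite and convex, hence continuous. For $\theta\ge0$ the supremum in (9) is attained at $\kappa/(1+\theta)$ and equals $-\frac\kappa2\log(1+\theta)$. The case $n=0$ is trivial.

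Let $n>0$, and consider the convex functions
$$
g_N(q)=N^{-1}\log E\big[\Delta^{-q}e^{-\theta_NNR/2}\big]-\Phi(\theta),\qquad q\ge0.
$$
The factor $R^q$ can be absorbed by an arbitrarily small decrease of $\theta$. Hölder's inequality, with a large exponent on the determinant, and Lemma 4 then give $\limsup g_N(q)\le0$ for every $q\ge0$. Inequality (20) with $\delta=0$ gives $\liminf g_N(1/2)\ge0$. Convexity forces $g_N(q)\to0$ for every $q>0$. Taking $q=n/2$ proves (9) for $n>0$, and also (a).

Let $n<0$. By the negative moments in Lemma 4, the event $\det(AA^{\rm T})<e^{N(\ell-\omega)}$ is negligible. Restricting the expectation to $R$ near any $r>0$ and using Theorem 1(c) gives the lower bound in (9). If $\theta<-2\gamma$, this lower bound is infinite.

If $-2\gamma<\theta<0$, then $\xi$ is sub-Gaussian. Moreover
$$
\det(AA^{\rm T})/R=u^{\rm T}\operatorname{adj}(AA^{\rm T})u\le\operatorname{Tr}\operatorname{adj}(AA^{\rm T}),
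$$
which is the sum of the $N$ determinants obtained by removing one row of $A$. Hölder's inequality and Lemma 4 give the matching upper bound. This proves (9).

If $\xi$ is not sub-Gaussian, then $\gamma=0$, and $\psi(n)=\infty$ for all $n<0$. If $\xi$ is sub-Gaussian, fix $r_1\in(\kappa,r_c)$. The ratio $I(r)/r$ is bounded away from zero on $[r_1,\infty)$. For small $|\theta|$, the supremum in (9) is therefore attained below $r_1$, where $I=I_0$. This proves (b).

Finally, (6) gives $I=I_0$ and $\gamma=1/2$, so (8) holds for $\theta>-1$. If (6) fails, we showed in Sec. II D that $\gamma<1/2$. Then $\psi$ is infinite for $-1<\theta<-2\gamma$. This proves (c). ∎

### H. Interpretation of the findings

**(a) What the replica formula omits.** Formula (8) corresponds to the choice $b=0$ in (5). A nonzero $b$ describes finitely many exceptional scenarios in which the returns of the whole market have an atypical distribution. In (13), $K$ is the cost of those scenarios, and $I_0(r')$ is the cost of a Gaussian fluctuation of all the others.

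**(b) Why the two tails differ.** A few large coordinates of $v$ contribute almost nothing to the budget, and by (10) they can only reduce the expected Boltzmann factor. They lower the risk at exponential scale only through the degeneracies measured by $\rho$. The analogous effect of coinciding Rademacher vectors on the smallest eigenvalue was noted in [13]. A few large coordinates of $y$, in contrast, can supply a substantial part of the constraint $Ay=u$.

**(c) Correlated returns.** Suppose that the vector of returns in scenario $\mu$ is $C_N(\xi_{1\mu},\dots,\xi_{N\mu})^{\rm T}$, with $C_N$ deterministic and invertible. The problem again reduces to (2), with $u$ proportional to $C_N^{-1}(1,\dots,1)^{\rm T}$. The proofs of Theorems 1 and 2 apply whenever the $U_i=\sqrt Nu_i$ are bounded with convergent empirical law. The condition in Theorem 1(b) is then placed on the $U_i$, and $s_-\langle s^{-1}\rangle$ in Theorem 2(a) is replaced by $\|U\|_\infty^{-2}$.

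## III. Discussion

### A. Case 1: Skewed or heavy-tailed returns

Condition (6) fails if $\Lambda$ is not finite near zero. Otherwise, a Taylor expansion shows that it fails when $E\xi^3\ne0$, and also when $E\xi^3=0$ and $E\xi^4>3$. Skewness or positive excess kurtosis thus forces a finite threshold for every variance profile.

The departure from the Gaussian rate can be large. Suppose that $\xi$ has a density of at least $cx^{-1-\nu}$ for large $x$, with $\nu>2$, as for a Student distribution. Take $b$ to have the single entry $(2r)^{-1/2}$. Then $\lambda<2r$ in (4), and
$$
I(r)\le-\Big\langle\log Ee^{-(\sqrt{2r}\,U-\xi)^2/2}\Big\rangle\le\frac{1+\nu}2\log r+O(1).
$$
The rate function is exactly Gaussian near $\kappa$ and grows at most logarithmically. It is therefore not convex, and its upper branch cannot be recovered from $\psi$ by a Legendre transform.

### B. Case 2: Two types of variances

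For identical variances, (6) is the sharp sub-Gaussian condition $\Lambda(a)\le a^2/2$ of [12]. That condition implies (6) for every profile. We show that non-identical variances can remove a transition that is present for identical ones.

Let $\xi$ be the standardization of a symmetric variable equal to $\pm M$ with total probability $d$ and to $\pm1$ otherwise. Here $M$ is large and $0\le d\le M^{-5}$. Put $f_d(a)=\Lambda(a)/a^2-1/2$ for $a>0$. Since $E\xi^4<2$ and $|\xi|\le M$, all the $f_d$ are negative outside a common compact subset of $(0,\infty)$. Also $f_0<0$, while $f_{M^{-5}}(1)>0$.

Let $d_*=\inf\{d:\sup f_d>0\}$. Then $f_{d_*}\le0$, and by analyticity it has finitely many zeros. Choose $q>1$ that is not a ratio of two of them. Then
$$
f_d(a)+f_d(qa)<0\qquad\text{for all }a>0
$$
at $d=d_*$, and by compactness for all nearby $d$. Pick such a $d$ with $\sup f_d>0$.

With identical variances this law has $r_c<\infty$. If instead the variances are $1$ and $q^{-2}$, in proportions $q^2/(1+q^2)$ and $1/(1+q^2)$, the displayed inequality implies (6), and $r_c=\infty$.

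## IV. Conclusion

Under the assumptions of Sec. II A, we have determined the upper tail of the minimal investment risk for every return law of finite variance. We have also determined the lower tail when the law is atomless or the variances are not all equal. For bounded densities, Theorem 3 answers the continuation question of [4]. The replica formula is exact for all nonnegative replica numbers. It extends across zero exactly for sub-Gaussian returns, and to its whole domain exactly under condition (6).

We have not determined $\psi$ at the single point $\theta=-2\gamma<0$, nor the lower tail for general atomic laws with identical variances. The joint large deviations of the minimal risk and the concentrated investment level also remain open.

## Appendix

### A. Proof of Lemma 1

Let $f(B)=N^{-1}\log\det(\delta+BB^{\rm T})$. This is the average of $\log(\delta+\sigma^2)$ over the singular values $\sigma$ of $B$. The Hoffman–Wielandt inequality gives
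$$
|f(B)-f(B')|\le(N\delta)^{-1/2}\|B-B'\|_{\rm HS}.
$$
Choose a bounded function $\tilde\xi$ of $\xi$ with mean zero, variance one and $E(\xi-\tilde\xi)^2<\zeta$. Let $\tilde A$ be the corresponding matrix.

We concentrate $f(\tilde A)$ as in [18]. The function $\log(\delta+\sigma^2)$ has an even, integrable second derivative, so it is a difference of even convex Lipschitz functions. Thus $f(\tilde A)$ is a difference of two convex $O(1/N)$-Lipschitz functions of the $\tilde\xi_{i\mu}$. By Talagrand's inequality, a convex $L$-Lipschitz function of independent bounded variables deviates from its median by $x$ with probability at most $4e^{-cx^2/L^2}$. Fixed deviations are therefore negligible.

By the Marchenko–Pastur theorem, $f(\tilde A)$ converges in probability to $\int\log(\delta+x)\,d\mu_\alpha(x)$, where $\mu_\alpha$ is the limiting spectral law. The logarithm is uniformly integrable because $N^{-1}\operatorname{Tr}\tilde A\tilde A^{\rm T}$ is bounded. As $\delta\downarrow0$, the integral decreases to $\int\log x\,d\mu_\alpha=\ell$.

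Call row $i$ bad if $\sum_\mu(\xi_{i\mu}-\tilde\xi_{i\mu})^2>2\zeta p$. By the weak law of large numbers, this has probability at most some $q_N\to0$. Choose $m_N=o(N)$ with $m_N\log(1/q_N)/N\to\infty$. The probability of more than $m_N$ bad rows is at most $2^Nq_N^{m_N}$, so this event is negligible. Otherwise, deleting the bad rows gives
$$
\|A'-\tilde A\|_{\rm HS}^2\le2\zeta p+O(m_N).
$$
Taking $\delta$ small and then $\zeta$ small gives $|f(A')-\ell|\le\omega$. Since $f(A)\ge f(A')$, both claims follow. The argument for columns is the same. ∎

### B. Proof of Lemma 2

Let $\rho(x)=\sup_{|a|=1}P(|S_a|\le x)$, the supremum being over vectors of all lengths. We claim that $\lim_{x\downarrow0}\rho(x)\le\rho$.

Take any sequence of unit vectors with entries in decreasing order of absolute value. Along a subsequence, $S_a$ converges in law to $S=a_1\xi_1+a_2\xi_2+Y$, where $a_1,a_2$ are the limits of the first two entries and $Y$ is independent of $\xi_1,\xi_2$. By the portmanteau theorem it suffices to show $P(S=0)\le\rho$.

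If $a_2\ne0$, conditioning on $Y$ and using Cauchy–Schwarz gives $P(S=0)\le\sum_xP(\xi=x)^2\le\rho$. If $a_2=0$, then $Y$ is $\mathcal N(0,1-a_1^2)$ by Lindeberg's theorem, so $P(S=0)$ is either zero or $P(\xi=0)$. This proves the claim.

Fix a small $c$ and a set of $k$ rows. For large $M$, the probability that more than $cp$ of the corresponding $k$-dimensional columns of $(\xi_{i\mu})$ have norm above $M$ is at most $(\rho'/2)^p$. Outside this event, failure of the requirement implies that some point $a$ of a fixed $c/M$-net of the unit sphere satisfies $|\sum_ia_i\xi_{i\mu}|\le2c$ for at least $(1-2c)p$ indices. This has probability at most
$$
C(k,c,M)\binom p{\lfloor2cp\rfloor}\rho(2c)^{(1-2c)p}.
$$
For $c$ small, independently of $k$, this is $o((\rho')^p)$. ∎

### C. Proof of Lemma 3

We first record a consequence of (2). Suppose that a deterministic $v$ satisfies $v\cdot u=1$ and $\log Ee^{aS_v}\le a^2/(4\gamma')$ for all $a$. Integrating against a Gaussian $a$ and using $R\le|A^{\rm T}v|^2$ gives
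$$
Ee^{\theta'NR/2}\le\big(1-\theta'/(2\gamma')\big)^{-p/2}\qquad(0<\theta'<2\gamma'). \tag{25}
$$
For sub-Gaussian $\xi$ this applies to $v=u$ with some $\gamma'>0$. Theorem 1(a) and Markov's inequality then give $\gamma>0$.

Suppose that $\xi$ is not sub-Gaussian. Then for one of its tails, say the upper one, $x^{-2}\log(1/P(\xi\ge x))$ takes arbitrarily small values as $x\to\infty$. Let $Q$ be the law of $\xi$ conditioned on $\xi\ge x$, with mean $\bar x\ge x$. In (16) take $J=1$, $\pi_0=\pi_1=1/2$ and $a_1=\bar x/(2U_+)$. Let $Q_{1,U}$ be the mixture of $Q$, with weight $U/U_+$, and the original law. The last term of (16) vanishes, and convexity of relative entropy gives
$$
\gamma\le2U_+^2x^{-2}\log\big(1/P(\xi\ge x)\big).
$$
Hence $\gamma=0$.

It remains to obtain (25) for every $\gamma'\in(0,\gamma)$ when $\xi$ is sub-Gaussian. For square-integrable functions $f$ of $U$, define
$$
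\Psi_a(f)=\langle fU\rangle-\frac{\langle\Lambda(af)\rangle}{a^2}\quad(a\ne0),\qquad\Psi_0(f)=\langle fU\rangle-\frac{\langle f^2\rangle}2.
$$
These functionals are concave. Since $0\le\Lambda(x)\le Cx^2$, they are bounded on bounded subsets of $L^2$, and hence Lipschitz on such sets, uniformly in $a$.

Given weights and numbers as in (16), put $a_0=0$ and let $f(U)\in[0,U/\pi_0]$ solve
$$
\pi_0f+\sum_{j\ge1}\pi_j\Lambda'(a_jf)/a_j=U.
$$
Let $Q_{j,U}$ be the exponential tilt of $\xi$ with parameter $a_jf(U)$. The right side of (16) then equals $\sum_{j\ge0}\pi_j\Psi_{a_j}(f)$. Thus
$$
\sup_f\sum_{j\ge0}\pi_j\Psi_{a_j}(f)\ge\gamma.
$$
Since $\Psi_0\le1/2$, this extends to $\pi_0=0$ by a limit.

The set of vectors in $\mathbb R^{J+1}$ lying coordinatewise below $(\Psi_{a_j}(f))_j$ for some $f$ is convex. It contains $(\gamma',\dots,\gamma')$, since otherwise a separating hyperplane would contradict the last inequality. The closed convex sets $\{\Psi_a\ge\gamma'\}$ therefore have the finite intersection property. The one with $a=0$ is a ball, and so is weakly compact. Hence some $f$ satisfies
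$$
\langle\Lambda(af)\rangle\le a^2\big(\langle fU\rangle-\gamma'\big)\qquad\text{for all }a.
$$

After an arbitrarily small decrease of $\gamma'$, the uniform Lipschitz property lets us take $f$ bounded and continuous. It also lets us replace $\langle\cdot\rangle$ by the empirical average for large $N$: couple the empirical laws of the $U_i$ so that they converge almost surely, and use the same Lipschitz bound in the common $L^2$ space.

Put $x=N^{-1}\sum_if(U_i)U_i\ge\gamma'$ and $v_i=f(U_i)/(x\sqrt N)$. Then $v\cdot u=1$ and
$$
\log Ee^{aS_v}\le a^2\frac{x-\gamma'}{x^2}\le\frac{a^2}{4\gamma'}.
$$
Thus (25) applies. ∎

### D. Proof of Lemma 4

Let $\xi_{i\cdot}\in\mathbb R^p$ be row $i$ of $(\xi_{i\mu})$. Let $P_i$ be the projection onto the orthogonal complement of the preceding rows. Almost surely its rank is $d_i=p-i+1$, and
$$
\det(AA^{\rm T})=\prod_{i=1}^N\frac{d_i}N\ \prod_{i=1}^N\frac{|P_i\xi_{i\cdot}|^2}{d_i}.
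$$
The first product is $e^{N(\ell+o(1))}$ by Stirling's formula.

Uniformly over deterministic projections $\Pi$ of rank $d\ge p-N$, the variable $X=|\Pi\xi_{1\cdot}|^2/d$ tends to one in probability. For bounded entries this follows from a variance bound of order $1/d$. The general case follows by approximating $\xi$ in $L^2$, since $E|\Pi(\xi_{1\cdot}-\tilde\xi_{1\cdot})|^2=d\,E(\xi-\tilde\xi)^2$.

Rudelson and Vershynin [19, Theorem 1.1] proved that if independent coordinates have densities bounded by $M$, then any rank-$d$ orthogonal projection of the vector has density at most $(CM)^d$, with $C$ absolute. Hence $P(X\le x)\le(C'x)^{d/2}$, and every fixed negative moment of $X$ is bounded for large $N$. If $\xi$ is sub-Gaussian, so is every positive moment, because $X\le|\xi_{1\cdot}|^2/d$.

Uniform integrability gives $EX^q=1+o(1)$, uniformly in $\Pi$, for the stated values of $q$. Conditioning on the rows one at a time proves the lemma. The same proof applies to $N-1$ rows. ∎

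## References

[1] H. Markowitz, J. Finance **7**, 77 (1952).

[2] S. Ciliberti and M. Mézard, Eur. Phys. J. B **57**, 175 (2007).

[3] T. Shinzato, PLoS One **10**, e0133846 (2015); arXiv:1404.5222.

[4] T. Shinzato, *Portfolio optimization problem with non-identical variances of asset returns using statistical mechanical informatics*, arXiv:1605.06843.

[5] T. Shinzato, *Validation of the replica trick for simple models*, arXiv:1606.07277.

[6] I. Varga-Haszonits, F. Caccioli and I. Kondor, J. Stat. Mech., 123404 (2016).

[7] Z. D. Bai, B. Q. Miao and G. M. Pan, Ann. Probab. **35**, 1532 (2007).

[8] R. J. Muirhead, *Aspects of Multivariate Statistical Theory* (Wiley, 1982).

[9] Y. V. Fyodorov and P. Le Doussal, J. Stat. Phys. **154**, 466 (2014).

[10] A. Dembo and O. Zeitouni, J. Stat. Phys. **159**, 1306 (2015).

[11] S. Bartolucci, F. Caccioli, F. Caravelli and P. Vivo, *Large deviations for linear regressions*, arXiv:2609.03111.

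[12] A. Guionnet and J. Husson, Ann. Probab. **48**, 1436 (2020).

[13] J. Husson and B. McKenna, *Large deviations for the largest eigenvalue of generalized sample covariance matrices*, arXiv:2302.02847.

[14] F. Augeri, A. Guionnet and J. Husson, Commun. Math. Phys. **383**, 997 (2021).

[15] N. A. Cook, R. Ducatez and A. Guionnet, *Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices*, arXiv:2302.14823.

[16] Q.-M. Shao, Ann. Probab. **25**, 285 (1997).

[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998).

[18] A. Guionnet and O. Zeitouni, Electron. Commun. Probab. **5**, 119 (2000).

[19] M. Rudelson and R. Vershynin, Int. Math. Res. Not. **2015**, 9594 (2015).
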